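# Efficient Implementation under Unawareness: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pram and Schipper (2025a) propose dynamic Vickrey–Clarke–Groves mechanisms for agents with quasilinear utilities, private values, and asymmetric awareness. Their main theorem states that truth-telling is conditionally dominant and yields an efficient outcome at the pooled awareness level. As stated, the dominance claim is false: an agent may gain by disclosing her awareness one stage late. We give a short proof of a corrected theorem. If reports are private and awareness can be raised only at the first stage, the claim holds with the original transfers and against all strategies. The same proof covers the unamended mechanism against a class of strategies that includes truth-telling, and against all strategies under a condition on payoffs that we show to be necessary.

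## 1. Introduction

An efficient decision may depend on contingencies that only some participants have thought of. A mechanism must then induce them to mention these contingencies, and it must let the others revise their valuations. Pram and Schipper (2025a), henceforth PS, do this with their *dynamic elaboration VCG mechanism*. Agents report payoff types, a mediator announces the awareness contained in the reports, and agents elaborate until nothing changes. Groves transfers are supplemented by a bonus for the agent who is first to report at the final awareness level. Theorem 1 of PS asserts that truth-telling is conditionally dominant and leads to an efficient outcome under pooled awareness.

We give a shorter argument based on two observations. First, only the initial stage needs attention, because afterwards a truthful agent perceives a static Groves mechanism. Second, at the initial stage the comparison reduces to one chain of inequalities. If an agent with awareness $\ell$ deviates and play ends at level $\ell'$, then

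$$\text{gain in Groves payoff}\;\le\; m_i(\ell)-m_i(\ell')\;\le\;\text{loss in awareness payments},$$

where $m_i$ is her bonus schedule.

The left inequality can fail in one situation. By postponing disclosure, an agent can reach the same final level and earn the same bonus, while opponents who react to the delay elaborate differently. **The theorem as printed is therefore false, and we prove a corrected version** (Theorem 1). It keeps the transfers of PS and holds under any one of three conditions:

- Awareness can be raised only at the first stage, and reports are private. This does not alter truthful play and needs no further restriction on payoffs or strategies.
- The mechanism is unchanged, and opponents' final reports depend on the play only through the final awareness level. Truthful opponents qualify.
- The mechanism and the strategies are unrestricted, and opponents' elaborations do not affect a truthful agent's Groves payoff.

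The third condition is necessary for the printed statement (Proposition 1). Our proof thus establishes that statement in every case in which it is true.

Section 2 sets up the model and Section 3 contains the proof. Section 4, which the proof does not use, treats late disclosure. Section 5 concludes.

### 1.1 Related Literature

The model, the mechanism, and the recursive bonus are due to PS, who build on Heifetz, Meier, and Schipper (2006, 2013) and on the conditional dominance of Shimoji and Watson (1998). We refer throughout to the April 2025 version of PS. The extended abstract (Pram and Schipper, 2025b) repeats the theorem without proof. We have not examined the proof in the authors' December 2025 manuscript. Our proof shares two ingredients with that of PS: the argument of Vickrey (1961), Clarke (1971), and Groves (1973) within an awareness level, and the recursion across levels. It invokes no result from these papers.

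A bonus can elicit awareness because awareness cannot be overstated. PS point out this link to one-directional incentive constraints (Green and Laffont, 1986; Krähmer and Strausz, 2025). It is also well known that dynamic versions of VCG mechanisms often deliver ex-post equilibrium rather than dominance, since opponents can react to earlier moves (see Ausubel, 2004; Bergemann and Välimäki, 2010). Our counterexample is an instance of this phenomenon. Collecting unforeseen contingencies first and allocating afterwards, as our deadline does, appears in the procurement model of Herweg and Schmidt (2020).

## 2. Model

### 2.1 Payoff Types with Unawareness

Awareness levels form a finite lattice $(L,\trianglelefteq)$ with least element $\underline\ell$ and greatest element $\bar\ell$. The strict order is $\lhd$. Each agent $i$ in a finite set $I$ has nonempty, disjoint payoff type spaces $T_i^\ell$, $\ell\in L$. A type in $T_i^\ell$ is *at level* $\ell$. We write $\boldsymbol T^\ell=\prod_j T_j^\ell$ and $\boldsymbol T_{-i}^\ell=\prod_{j\ne i}T_j^\ell$.

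For $\ell\trianglelefteq k$ there are surjective projections $r^k_\ell:T_i^k\to T_i^\ell$. They satisfy $r^\ell_\ell=\mathrm{id}$ and $r^\ell_{\ell'}\circ r^k_\ell=r^k_{\ell'}$. A type *elaborates* each of its projections, including itself.

Nature draws for each agent a type in $T_i^{\bar\ell}$ and an initial awareness level $\ell_i$. At any time the agent perceives the projection of her type to her current awareness level.

The physical outcomes at level $\ell$ form a set $X_0^\ell$. Type $t_i$ obtains utility $v_i(x_0,t_i)+x_i$ from outcome $x_0$ and transfer $x_i$.

**Definition 1.** An outcome function $f_0$ is *utilitarian ex-post efficient* if, for all $\ell$ and $\boldsymbol t\in\boldsymbol T^\ell$, the outcome $f_0(\boldsymbol t)$ maximizes $\sum_j v_j(x_0,t_j)$ over $x_0\in X_0^\ell$.

### 2.2 Dynamic Direct Elaboration Mechanisms

**Definition 2 (Dynamic Direct Elaboration Mechanism).** At each stage the agents simultaneously report types, each at a level weakly below her current awareness. The mediator announces the join of the reported levels, and each agent joins this announcement to her awareness. From the second stage on, an agent's report must elaborate her previous report and be at a level weakly above the last announcement. Play stops when two consecutive profiles coincide, and $f_0$ is applied to this *final profile*.

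A report can change only by moving to a strictly higher level, so play stops. At that point all reports are at one level, the *final level*. A report made at the final level is never changed.

An agent observes and remembers her perceived types, her own reports, and the announcements.[^1] A strategy assigns a feasible report to each of her information sets. *Truth-telling* always reports the currently perceived type.

[^1]: This follows the description of the mediator in PS and their footnote on the notation for information sets. Their main notation records all past reports. Privacy of reports matters only for condition (D) and Proposition 2 below. Everything else holds under both readings.

An agent with awareness $\ell$ conceives only of draws with types in $\boldsymbol T^\ell$ and awareness levels weakly below $\ell$. Call these *$\ell$-draws*. After an $\ell$-draw, all reports and announcements stay weakly below $\ell$.

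**Definition 3.** Consider an agent $i$, an information set $h_i$ at which she perceives $t_i\in T_i^\ell$, an $\ell$-draw, and opponents' strategies such that her truth-telling leads to $h_i$. Truth-telling is *conditionally dominant* if, in every such situation, no continuation from $h_i$ gives her higher utility, evaluated at $t_i$, than remaining truthful.

## 3. Efficient Implementation

Fix a utilitarian ex-post efficient $f_0$ and functions $y_i^\ell:\boldsymbol T_{-i}^\ell\to\mathbb R$. The *Groves payoff* of type $t_i$ at a final profile $\boldsymbol s\in\boldsymbol T^\ell$ is

$$G_i(\boldsymbol s\mid t_i):=v_i(f_0(\boldsymbol s),t_i)+\sum_{j\ne i}v_j(f_0(\boldsymbol s),s_j)+y_i^\ell(\boldsymbol s_{-i}).$$

For $t_i\in T_i^\ell$, the first two terms are the welfare of the outcome $f_0(\boldsymbol s)$ at the profile $(t_i,\boldsymbol s_{-i})$. Definition 1 therefore gives the Groves inequality

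$$G_i(\boldsymbol s\mid t_i)\le G_i(t_i,\boldsymbol s_{-i}\mid t_i)\qquad\text{for all }\boldsymbol s\in\boldsymbol T^\ell,\ t_i\in T_i^\ell.\tag{1}$$

The bonuses of PS are $m_i(\underline\ell):=0$ and, for $\ell\ne\underline\ell$,

$$m_i(\ell):=\max\Big\{0,\ \max_{\ell'\lhd\ell,\ \boldsymbol s'\in\boldsymbol T^{\ell'},\ \boldsymbol s\in\boldsymbol T^\ell}\big[m_i(\ell')+G_i(\boldsymbol s'\mid s_i)-G_i(\boldsymbol s\mid s_i)\big]\Big\}.\tag{2}$$

As in PS, this formula presupposes that a type can evaluate outcomes of lower levels and that the maxima exist. Finite suprema would serve equally well.

**Definition 4 (Dynamic Elaboration VCG Mechanism).** When play in Definition 2 ends at $\boldsymbol s\in\boldsymbol T^\ell$, agent $i$ receives the transfer

$$\sum_{j\ne i}v_j(f_0(\boldsymbol s),s_j)+y_i^\ell(\boldsymbol s_{-i})+a_i.$$

The *awareness payments* $a_i$ are as follows. If some agent $j$ reported at level $\ell$ strictly before every other agent, then $a_j=m_j(\ell)$ and $a_i=-m_j(\ell)/(|I|-1)$ for $i\ne j$. Otherwise they are all zero.

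Type $t_i$ thus obtains $G_i(\boldsymbol s\mid t_i)+a_i$. Since bonuses are nonnegative, $a_i\le m_i(\ell)$ in every play with final level $\ell$.

We consider three alternative conditions.

**(D) Deadline.** Definition 2 is amended so that, from the second stage on, reports must be exactly at the announced level.

**(C) Consistent opponents.** Definition 3 is required only against strategies for which, given the draw, each opponent's final report depends on the play only through the final level. Truth-telling is such a strategy. Agent $i$'s deviations remain unrestricted.

**(N) Neutral elaborations.** For all $i$, $\ell$, and $t_i\in T_i^\ell$, the payoff $G_i(t_i,\boldsymbol s_{-i}\mid t_i)$ depends on $\boldsymbol s_{-i}\in\boldsymbol T_{-i}^\ell$ only through its projection to $\underline\ell$.

**Theorem 1.** *Under any one of (D), (C), and (N), truth-telling is conditionally dominant in the dynamic elaboration VCG mechanism. Truthful play ends within three stages and selects a utilitarian ex-post efficient outcome at the pooled awareness level $\bigvee_j\ell_j$.*

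**Proof.** If all agents are truthful, the first announcement is $\bigvee_j\ell_j$. At the second stage everyone reports her true type at that level, and play stops by the third stage. Efficiency is then Definition 1.

For dominance, fix a situation as in Definition 3 and write $G=G_i(\cdot\mid t_i)$. Let $\boldsymbol s$ and $a$ be the final profile and $i$'s awareness payment if she remains truthful, and let $\boldsymbol s'$ and $a'$ be those after a deviation. All reports are weakly below $\ell$, so $\boldsymbol s\in\boldsymbol T^\ell$, $s_i=t_i$, and $\boldsymbol s'\in\boldsymbol T^{\ell'}$ for some $\ell'\trianglelefteq\ell$. We must show that $G(\boldsymbol s')+a'\le G(\boldsymbol s)+a$.

*After the first stage.* Agent $i$ has already disclosed her initial awareness, so her current awareness $\ell$ equals the last announcement. Hence all current reports are at level $\ell$ and are final. Her choice affects neither the opponents' simultaneous reports nor who reached $\ell$ first. Thus $\boldsymbol s'_{-i}=\boldsymbol s_{-i}$ and $a'=a$, and (1) applies.

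*At the first stage.* The opponents' first reports are the same in both plays. We show that

$$G(\boldsymbol s')-G(\boldsymbol s)\ \le\ m_i(\ell)-m_i(\ell')\ \le\ a-a'.\tag{3}$$

Consider the right inequality. If no opponent's first report is at level $\ell$, then $a=m_i(\ell)$, while $a'\le m_i(\ell')$. Otherwise $\ell'=\ell$ and $i$ can at best tie for first, so $a=0\ge a'$.

If $\ell'\lhd\ell$, the left inequality is immediate from (2). If $\ell'=\ell$, then (1) gives $G(\boldsymbol s')\le G(t_i,\boldsymbol s'_{-i})$, and it suffices that

$$G(t_i,\boldsymbol s'_{-i})=G(t_i,\boldsymbol s_{-i}).\tag{4}$$

Under (D), the first announcement is the final level $\ell$ in both plays. The opponents therefore have the same information when they make their second reports, which are final, so $\boldsymbol s'_{-i}=\boldsymbol s_{-i}$. Under (C), this equality holds by assumption. Under (N), equation (4) holds because $\boldsymbol s_{-i}$ and $\boldsymbol s'_{-i}$ elaborate the same first reports and so have the same projection to $\underline\ell$. $\square$

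The three conditions enter only at (4). Every other step is valid for the unamended mechanism and arbitrary strategies.

## 4. Late Disclosure

### 4.1 Failure of Conditional Dominance

Without an additional condition, (4) can fail, and dominance fails with it.

**Example 1.** One object is allocated to agent 1 or agent 2, and $L=\{\underline\ell,\bar\ell\}$. Not receiving the object is worth zero.

- Agent 1 has a single type $p_1$ at $\underline\ell$ and a single type $t_1$ at $\bar\ell$. Both value the object at 3.
- Agent 2 has a single type $p_2$ at $\underline\ell$, with value 1. It has two elaborations at $\bar\ell$: type $t_2^H$ with value 2 and type $t_2^L$ with value 1.

Take Clarke transfers, so that $y_i^\ell$ is minus the opponent's reported value. Agent 1 always wins, and her Groves payoff is 3 minus agent 2's final reported value. By (2), $m_1(\bar\ell)=(3-1)-(3-2)=1$.

Let $\ell_1=\bar\ell$ and $\ell_2=\underline\ell$. Agent 2 reports $p_2$ until $\bar\ell$ is announced. She then reports $t_2^H$ if this happened after the first stage, and $t_2^L$ if it happened later. Compare two strategies of agent 1:

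| | Stage 1 | Stage 2 | Stage 3 | Stage 4 | Utility of agent 1 |
|---|---|---|---|---|---|
| Truth-telling | $(t_1,p_2)$ | $(t_1,t_2^H)$ | $(t_1,t_2^H)$ | | $3-2+1=2$ |
| Delay | $(p_1,p_2)$ | $(t_1,p_2)$ | $(t_1,t_2^L)$ | $(t_1,t_2^L)$ | $3-1+1=3$ |

Agent 1 is first to report at $\bar\ell$ in both plays and earns the bonus in both. She strictly prefers to delay, so truth-telling is not conditionally dominant at her initial information set. $\square$

A larger bonus would not help, since it is paid in both plays. The gap in the proof of PS is in their Case 1b, which takes a lower report at the current information set to imply a lower final level. The construction in the example works whenever (N) fails.

**Proposition 1.** *In the unamended dynamic elaboration VCG mechanism, truth-telling is conditionally dominant against all strategies if and only if (N) holds.*

**Proof.** "If" is part of Theorem 1.

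"Only if": Suppose (N) fails. Then there are $i$, $\ell$, $t_i\in T_i^\ell$, and $\boldsymbol s_{-i},\boldsymbol s'_{-i}\in\boldsymbol T_{-i}^\ell$ with a common projection $\boldsymbol p_{-i}$ to $\underline\ell$, such that

$$G_i(t_i,\boldsymbol s'_{-i}\mid t_i)>G_i(t_i,\boldsymbol s_{-i}\mid t_i).$$

In particular $\ell\ne\underline\ell$. Take the $\ell$-draw with types $(t_i,\boldsymbol s_{-i})$ in which $i$ has awareness $\ell$ and all others have awareness $\underline\ell$. Let the opponents report $\boldsymbol p_{-i}$ while their awareness is $\underline\ell$. Let them report $\boldsymbol s_{-i}$ if $\ell$ is first announced after stage 1, and $\boldsymbol s'_{-i}$ if it is first announced after stage 2, following an announcement of $\underline\ell$. Elsewhere their strategies are arbitrary.

Truth-telling yields $G_i(t_i,\boldsymbol s_{-i}\mid t_i)+m_i(\ell)$. Reporting $r^\ell_{\underline\ell}(t_i)$ first and $t_i$ thereafter yields $G_i(t_i,\boldsymbol s'_{-i}\mid t_i)+m_i(\ell)$, which is strictly more. $\square$

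### 4.2 Fines instead of a Deadline

A designer who wishes to permit late disclosure can charge for it. Let

$$F_i(\ell):=\sup_{\boldsymbol s,\boldsymbol s'\in\boldsymbol T^\ell}\big[G_i(\boldsymbol s'\mid s_i)-G_i(\boldsymbol s\mid s_i)\big]\ \ge 0.$$

**Proposition 2.** *Suppose reports are private and every $F_i(\ell)$ is finite, as it is with finite type spaces. Keep Definition 2, and add to Definition 4 a fine $F_i(\ell)$ on each agent $i$ whenever the final level $\ell$ differs from the first announcement. Then truth-telling is conditionally dominant against all strategies, and truthful play has the same outcome and transfers as without fines.*

**Proof.** Truthful play triggers no fine. For dominance, use the notation of the proof of Theorem 1.

After the first stage, the two plays share their first announcement and their final level, so the fines cancel.

At the first stage, truth-telling makes $\ell$ both the first announcement and the final level, so only the deviation can be fined. If $\ell'\lhd\ell$, then (3) holds as before. If the first announcement under the deviation is $\ell$, then (3) holds by the argument given for (D). In the remaining case $\ell'=\ell$ and the deviator pays $F_i(\ell)\ge G(\boldsymbol s')-G(\boldsymbol s)$, while $a'\le a$ by the right inequality in (3). $\square$

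## 5. Discussion

PS distinguish five cases and subcases at an arbitrary stage, according to who has raised awareness and what the deviator currently reports. Our proof disposes of all later stages at once and classifies first-stage deviations by the level at which play *ends*. The Groves payoff and the awareness payment can then be bounded separately, as in (3). This classification also exposes the missing case, in which a deviation starts below $\ell$ and ends at $\ell$.

Both repairs leave truthful outcomes and transfers as PS designed them. The deadline only removes plays, so it preserves any budget property that holds at every play. The fines are paid to the mechanism and cannot create a deficit, although they can create a surplus off the truthful path. Neither repair requires the planner to be aware of more than the final level, since $m_i(\ell)$ and $F_i(\ell)$ involve only levels weakly below $\ell$.

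## References

Ausubel, L. M. (2004): "An Efficient Ascending-Bid Auction for Multiple Objects," *American Economic Review*, 94, 1452–1475.

Bergemann, D., and J. Välimäki (2010): "The Dynamic Pivot Mechanism," *Econometrica*, 78, 771–789.

Clarke, E. H. (1971): "Multipart Pricing of Public Goods," *Public Choice*, 11, 17–33.

Green, J. R., and J.-J. Laffont (1986): "Partially Verifiable Information and Mechanism Design," *Review of Economic Studies*, 53, 447–456.

Groves, T. (1973): "Incentives in Teams," *Econometrica*, 41, 617–631.

Heifetz, A., M. Meier, and B. C. Schipper (2006): "Interactive Unawareness," *Journal of Economic Theory*, 130, 78–94.

Heifetz, A., M. Meier, and B. C. Schipper (2013): "Dynamic Unawareness and Rationalizable Behavior," *Games and Economic Behavior*, 81, 50–68.

Herweg, F., and K. M. Schmidt (2020): "Procurement with Unforeseen Contingencies," *Management Science*, 66, 2194–2212.

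Krähmer, D., and R. Strausz (2025): "Unidirectional Incentive Compatibility," *Journal of Economic Theory*, article 106051.

Pram, K., and B. C. Schipper (2025a): "Efficient Mechanisms under Unawareness," arXiv:2504.04382, April 2025.

Pram, K., and B. C. Schipper (2025b): "Mechanism Design under Unawareness – Extended Abstract," arXiv:2511.22369.

Shimoji, M., and J. Watson (1998): "Conditional Dominance, Rationalizability, and Game Forms," *Journal of Economic Theory*, 83, 161–195.

Vickrey, W. (1961): "Counterspeculation, Auctions, and Competitive Sealed Tenders," *Journal of Finance*, 16, 8–37.
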